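\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Sr}{\mathcal{R}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mfa}{\mathfrak{A}}
\newcommand{\mfw}{\mathfrak{W}}
\newcommand{\szero}{e_{\oplus}}
\newcommand{\sone}{e_{\otimes}}
\newcommand{\NPinf}{\mathrm{NP}_{\infty}(\Sr)}
\newcommand{\wESO}{\mathrm{wESO}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\ser}[1]{\llbracket #1\rrbracket}
\newcommand{\f}[1]{\mathsf{#1}}

\title{A Short Proof of Fagin's Theorem\\ for Semiring Turing Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiring Turing Machines compute sums of products of weights, some of which are supplied in the input. Badia, Droste, Eiter, Kiesel, Noguera and Paul (\emph{Fagin's Theorem for Semiring Turing Machines}, 2025) showed that, for every semiring $\Sr$, the polynomial-time class $\NPinf$ of these machines is captured on ordered structures by weighted existential second-order logic, whose second-order quantifiers are semiring sums. For commutative idempotent semirings and order-invariant functions, the order is not needed.

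We give a short, self-contained proof of both statements. A machine is described by a single sum of products that guesses only which transition is taken when and where. The proof needs no tableau of tape contents, no arithmetic on tuples and no normalization of the machine. The original definition of the logic also mentions a Boolean quantifier $\exists X$, which the original translation into machines does not treat. We show that it can be added over idempotent semirings, and that it can be added over all semirings if and only if $\mathrm{UP}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

{\bf Background and Motivation.}
By Fagin's theorem~\cite{Fagin}, existential second-order logic defines exactly the NP properties of finite structures. A quantitative version of this result must do more than detect an accepting run. It has to count every run exactly once and to multiply its weights in the right order.

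Eiter and Kiesel~\cite{EK} asked for such a version for Semiring Turing Machines (SRTMs), whose inputs may contain semiring values. Badia et al.~\cite[Theorem~12]{BDEKNP} provided it for a revised machine model: the logic $\wESO[\Sr]$ captures the class $\NPinf$. Most of their proof goes into translating machines into formulas. They restrict the tape alphabet and pad all runs to the same length. They then guess a full computation tableau and constrain it by four groups of axioms. Finally, they locate the input on the tape by an addition on tuples, which is defined with a further second-order quantifier.

\medskip\noindent
{\bf Our contribution.}
We prove the same theorem (Theorem~\ref{fagin}) without these steps. Two observations replace them.
\begin{itemize}
\item A run is determined by its \emph{log}, the set of triples (time, cell, transition) that it executes, and its possible next steps are first-order definable from the log so far. So one condition describes runs: \emph{take exactly one possible step if there is one, and otherwise do nothing}. No further axioms are needed to say that the state and head position are unique, that unvisited cells are unchanged, or what happens after halting (Lemma~\ref{words}).
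\item The encoding of an $n$-element structure, suitably padded with blanks, consists of a fixed number of blocks whose lengths are powers of $n$. A tape position is therefore just a block number and a tuple of elements, and no address has to be computed (Lemma~\ref{blocks}). This works also for $n=1$, where $n^k$ time steps would not suffice.
\end{itemize}
The proof uses no outside result, not even the classical theorem of Fagin.

As in~\cite{BDNP}, and as in the translation of formulas into machines in~\cite{BDEKNP}, the second-order quantifiers of $\wESO[\Sr]$ are the sums $\bigoplus X$. The wording of \cite[Definition~10]{BDEKNP} also admits a Boolean quantifier $\exists X$. Proposition~\ref{exists} shows that with this quantifier the theorem still holds for idempotent semirings, while its validity for all semirings is equivalent to $\mathrm{UP}=\mathrm{NP}$.

\medskip\noindent
{\bf Related Work.}
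Counting versions of Fagin's theorem were given by Saluja, Subrahmanyam and Thakur~\cite{SST} and by Arenas, Mu\~noz and Riveros~\cite{AMR}. Badia, Droste, Noguera and Paul~\cite{BDNP} treated arbitrary semirings, but without semiring values in the input. Barlag et al.~\cite{Barlag} treated decision problems for BSS machines over semirings. For SRTMs, the only earlier proof we know is that of~\cite{BDEKNP}. Our Lemma~\ref{eval} is a condensed form of the induction used there, and we remove the order in the same way.

Both of our tools have unweighted precedents. Recovering the scanned symbol from the last visit to its cell is a known device: Ku\v{z}elka~\cite{Kuzelka} uses it in first-order model counting and attributes it to Durand and More~\cite{DM}. Lemma~\ref{blocks} is a weighted instance of translating a formula along a first-order interpretation~\cite{Immerman}; interpretations by tagged tuples appear, for example, in~\cite{SG}. What we add is their combination in the sentence~\eqref{phi}, which matches runs one-to-one and preserves their weights over every semiring. Proposition~\ref{exists}(b) is a variant of the result of K\"obler, Sch\"oning and Tor\'an~\cite{KST} that $\#\mathrm{P}=\mathrm{SpanP}$ if and only if $\mathrm{UP}=\mathrm{NP}$.

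\section{Technical Preliminaries}

\begin{define}[Semiring]
A \emph{semiring} $\Sr=(R,\oplus,\otimes,\szero,\sone)$ consists of a commutative monoid $(R,\oplus,\szero)$ and a monoid $(R,\otimes,\sone)$ such that $\otimes$ distributes over $\oplus$ on both sides, $\szero$ is absorbing for $\otimes$, and $\szero\neq\sone$. It is \emph{commutative} if $\otimes$ is, and \emph{idempotent} if $r\oplus r=r$ for all $r\in R$.
\end{define}

In every semiring, commutative or not, finite sums can be multiplied out:
\begin{equation}\label{dist}
\Big(\bigoplus_{j\in J_1}r_{1,j}\Big)\otimes\dots\otimes\Big(\bigoplus_{j\in J_m}r_{m,j}\Big)
=\bigoplus_{j_1\in J_1,\dots,j_m\in J_m} r_{1,j_1}\otimes\dots\otimes r_{m,j_m}.
\end{equation}

\section{Semiring Turing Machines}

We recall the model of~\cite{BDEKNP}.

\begin{define}[SRTM]
An \emph{SRTM} over $\Sr$ is a tuple $M=(R',Q,\Sigma_I,\Sigma,\iota,\mcx,\sqcup,\delta)$. Here $R'\subseteq R$ is finite, $Q$ is a finite set of states containing $\iota$, and $\Sigma_I\subseteq\Sigma$ are finite alphabets. The placeholder $\mcx$ and the blank $\sqcup$ are distinct symbols of $\Sigma\setminus\Sigma_I$, and $\delta$ is a set of \emph{transitions}
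\[
\tau=(q_\tau,a_\tau,q'_\tau,a'_\tau,d_\tau,r_\tau)\in Q\times\Sigma\times Q\times\Sigma\times\{-1,1\}\times(R'\cup\{\mcx\}).
\]
\end{define}

Each tape cell holds a rewritable \emph{symbol} from $\Sigma$ and a read-only \emph{value} from $R$. On input $s=s_0\cdots s_{|s|-1}\in(\Sigma_I\cup R)^*$, cell $i$ starts with $(s_i,\szero)$ if $s_i\in\Sigma_I$ and with $(\mcx,s_i)$ if $s_i\in R$. All other cells start with $(\sqcup,\szero)$, and $M$ starts in state $\iota$ on cell $0$. The transition $\tau$ applies in state $q_\tau$ on symbol $a_\tau$. It writes $a'_\tau$, enters $q'_\tau$ and moves the head by $d_\tau$. The \emph{weight} of this step is $r_\tau$ if $r_\tau\in R'$, and the value of the scanned cell if $r_\tau=\mcx$.

A \emph{run} is a finite sequence of such steps from the initial configuration. It is \emph{complete} if no transition applies at its end. Its weight is the product of the weights of its steps, taken in temporal order.

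\begin{define}[Output function, $\NPinf$]
Suppose that the lengths of the runs of $M$ on each input $s$ are bounded by a polynomial in $|s|$. Then $\|M\|(s)$ is the sum of the weights of the complete runs on $s$. The class $\NPinf$ consists of all such functions $\|M\|$.
\end{define}

This sum is the recursively defined value of~\cite[Definition~3]{BDEKNP}, multiplied out. We let the tape be infinite in both directions. Machines that stay on the cells $0,1,2,\dots$ are a special case, and the machines we construct are of this kind, so the results apply to one-way tapes as well.

\section{A Fagin Theorem for $\NPinf$}

{\bf The logic.}
Fix a finite vocabulary $\mu=\{S_1,\dots,S_h\}$ whose symbols have positive arities and are either \emph{Boolean} or \emph{weighted}. A $\mu$-structure $\mfa$ has a finite non-empty universe $A$. It interprets a $j$-ary Boolean symbol $S$ by a subset of $A^j$, and a $j$-ary weighted symbol $W$ by a map $A^j\to R$. An \emph{ordered} structure also carries a linear order $<$, which formulas may use as a Boolean symbol.

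\begin{define}[Syntax, $\wESO$]\label{syntax}
\emph{Boolean formulas} $\beta$ and \emph{weighted formulas} $\varphi$ are given by
\begin{align*}
\beta&::= x=y\mid S(\bar x)\mid X(\bar x)\mid\neg\beta\mid\beta\vee\beta\mid\exists x.\beta,\\
\varphi&::=\textstyle\beta\mid r\mid W(\bar x)\mid\varphi\oplus\varphi\mid\varphi\otimes\varphi\mid\bigoplus x.\varphi\mid\bigotimes x.\varphi\mid\bigoplus X.\varphi,
\end{align*}
where $r\in R$ and $X$ is a relation variable of positive arity. The logic $\wESO[\Sr]$ consists of the weighted formulas in which all quantifiers $\bigoplus X$ stand at the front.
\end{define}

The value $\ser{\varphi}(\mfa,\rho)\in R$ under an assignment $\rho$ is defined as follows. A Boolean formula has value $\sone$ if it is true and $\szero$ otherwise. Constants, weighted atoms, $\oplus$ and $\otimes$ have their evident meaning. The quantifier $\bigoplus x$ sums over $A$, the quantifier $\bigoplus X$ sums over all relations on $A$ of the arity of $X$, and $\bigotimes x$ multiplies over $A$ in increasing order. Thus a string $\bigotimes\bar x$ of product quantifiers multiplies in lexicographic order. If $\Sr$ is commutative, products need no order.

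\medskip\noindent
{\bf Capturing $\NPinf$.}
An ordered structure with $n$ elements is encoded by
\[
\enc(\mfa)=\mathtt 0^n\,\mathtt 1\,\enc(S_1)\cdots\enc(S_h).
\]
Here $\enc(S_i)$ has one entry for each tuple of the arity of $S_i$, in lexicographic order. For a Boolean symbol the entry is the letter $\mathtt 1$ if the tuple is in the relation, and the letter $\mathtt 0$ otherwise. For a weighted symbol it is the weight of the tuple.

\begin{define}\label{capture}
A logic \emph{captures} $\NPinf$ \emph{over ordered structures} if
\begin{enumerate}
\item[(1)] for each sentence $\varphi$ there is a $P\in\NPinf$, and
\item[(2)] for each $P\in\NPinf$ with $\mathtt 0,\mathtt 1\in\Sigma_I$ there is a sentence $\varphi$,
\end{enumerate}
such that $P(\enc(\mfa))=\ser{\varphi}(\mfa)$ for all ordered $\mu$-structures $\mfa$. For commutative $\Sr$, capturing \emph{over all finite structures} means the same for sentences without $<$ and for \emph{order-invariant} $P$, that is, those for which $P(\enc(\mfa))$ does not depend on the order chosen on $\mfa$.
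\end{define}

\begin{theorem}[Badia et al.~\cite{BDEKNP}]\label{fagin}
Let $\Sr$ be any semiring. Then $\wESO[\Sr]$ captures $\NPinf$ over ordered structures. If $\Sr$ is commutative and idempotent, it does so over all finite structures.
\end{theorem}

Lemma~\ref{eval} below gives (1), and Lemmas~\ref{words} and~\ref{blocks} give (2).

\medskip\noindent
{\bf From formulas to machines.}

\begin{lemma}\label{eval}
For every weighted sentence $\varphi$ there is a polynomial-time SRTM $M$ such that $\|M\|(\enc(\mfa))=\ser{\varphi}(\mfa)$ for all ordered $\mfa$.
\end{lemma}

\begin{proof}
On its symbols an SRTM is an ordinary Turing machine. With transitions of weight $\sone$ it can therefore branch in two, and it can compute deterministically on a second track while leaving the input in place. It can also \emph{pay} a constant $r$, by one transition labelled $r$, or pay an input value, by walking to its cell and taking one transition labelled $\mcx$.

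The machine $M$ checks that its input has the shape of an encoding and halts if not. Otherwise it executes $\f{Eval}(\varphi,\emptyset)$ and halts, where $\f{Eval}(\psi,\rho)$ is the following procedure.
\begin{itemize}
\item If $\psi$ is Boolean, decide it by trying all values of its quantified first-order variables, and pay $\sone$ or $\szero$ accordingly. If $\psi$ is $r$ or $W(\bar x)$, pay $r$ or $W^{\mfa}(\rho(\bar x))$.
\item If $\psi$ is a sum ($\oplus$, $\bigoplus x$ or $\bigoplus X$), choose one summand and evaluate it. To choose an element, scan $A$ and branch at each element but the last between taking it and moving on. To choose a relation, branch once per tuple. Each summand is then chosen in exactly one way.
\item If $\psi$ is a product ($\otimes$ or $\bigotimes x$), evaluate all its factors from left to right.
\end{itemize}
By induction on $\psi$, the weights of the executions of $\f{Eval}(\psi,\rho)$ add up to $\ser{\psi}(\mfa,\rho)$. Indeed, in the first case there is one execution, and it has this weight. The executions for a sum form the disjoint union of those for its summands. An execution for a product is a sequence of executions, one for each factor, so \eqref{dist} applies.

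The recursion depth is bounded by the size of $\varphi$. Each call does polynomial work and makes at most $\max(2,|A|)$ direct calls. Hence all runs have polynomial length.
\end{proof}

\noindent
{\bf From machines to formulas.}
Fix an SRTM $M$. We first describe $M$ on its own tape. For a non-empty input $s$ and $N\geq0$, take the initial tape segment $\sqcup^N s\,\sqcup^N$ and renumber its cells as $D=\{0,\dots,2N+|s|-1\}$. Let $\mfw(s,N)$ be the structure with universe $D$, the natural order, Boolean predicates $L_a(p)$ for $a\in\Sigma$ saying that cell $p$ initially holds the symbol $a$, and a weighted predicate $V(p)$ giving the value of cell $p$. The elements of $D$ will also serve as times.

Take one binary relation variable $X_\tau$ for each $\tau\in\delta$, and read $X_\tau(t,p)$ as ``step $t$ applies $\tau$ at cell $p$''. Let $\f{start}_\iota(t,p)$ say that $t$ is the least element and $p$ is the least element outside $L_\sqcup$, and let $\f{start}_q$ be false for $q\neq\iota$. Define the Boolean formulas
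\begin{align*}
\f{vis}(t,p)&:=\bigvee_{\tau}X_\tau(t,p),\\
\f{head}_q(t,p)&:=\f{start}_q(t,p)\vee\bigvee_{\tau:\,q'_\tau=q}X_\tau(t-1,\,p-d_\tau),\\
\f{sym}_a(t,p)&:=\big(L_a(p)\wedge\neg\exists u.(u<t\wedge\f{vis}(u,p))\big)\\
&\qquad\vee\bigvee_{\tau:\,a'_\tau=a}\exists u.\big(u<t\wedge X_\tau(u,p)\wedge\neg\exists v.(u<v<t\wedge\f{vis}(v,p))\big),\\
\f{can}_\tau(t,p)&:=\f{head}_{q_\tau}(t,p)\wedge\f{sym}_{a_\tau}(t,p).
\end{align*}
The neighbours $t-1$ and $p\pm1$ are defined from $<$, and an atom that refers to a missing neighbour is false. So $\f{head}$ reads the state and head position off the previous step, and $\f{sym}$ finds the last symbol written in a cell, or its initial symbol if nothing has been written. Omitting the arguments $(t,p)$, put
\[
\f{idle}:=\bigwedge_\tau(\neg\f{can}_\tau\wedge\neg X_\tau),
\qquad
\f{do}_\tau:=\f{can}_\tau\wedge X_\tau\wedge\bigwedge_{\tau'\neq\tau}\neg X_{\tau'}.
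\]
Let $w_\tau(p)$ be the constant $r_\tau$ if $r_\tau\in R'$, and $V(p)$ if $r_\tau=\mcx$. The sentence for $M$ is
\begin{equation}\label{phi}
\Phi_M:=\bigoplus (X_\tau)_{\tau\in\delta}.\ \bigotimes t.\ \bigotimes p.\ \Big(\f{idle}(t,p)\oplus\bigoplus_{\tau\in\delta}\big(\f{do}_\tau(t,p)\otimes w_\tau(p)\big)\Big).
\end{equation}
The inner sum is a fixed finite one, so $\Phi_M$ belongs to $\wESO[\Sr]$.

\begin{lemma}\label{words}
If $s$ is non-empty and all runs of $M$ on $s$ have at most $N$ steps, then $\ser{\Phi_M}(\mfw(s,N))=\|M\|(s)$.
\end{lemma}

\begin{proof}
View an assignment to the $X_\tau$ as a \emph{table} whose row $t\in D$ is the set of pairs $(p,\tau)$ with $X_\tau(t,p)$. The \emph{log} of a run has the single entry $(p,\tau)$ in row $t$ if step $t$, counted from $0$, applies $\tau$ at cell $p$. Its remaining rows are empty. The head starts at $N$ and stays within $\{0,\dots,2N\}\subseteq D$, so every run has a log, and the log determines the run.

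The formulas $\f{idle}$ and $\f{do}_\tau$ $(\tau\in\delta)$ are mutually exclusive. Call row $t$ \emph{legal} if for every $p$ one of them holds at $(t,p)$. A table with an illegal row contributes $\szero$ to~\eqref{phi}. Any other table contributes the product of $w_\tau(p)$ over its entries, row by row, and for a log this is the weight of the run. It remains to show that the tables with only legal rows are exactly the logs of complete runs. As $|D|>N$, this is the case $t=|D|$ of the following claim.

\smallskip
\emph{Claim. For $0\le t\le|D|$, the rows before $t$ are all legal if and only if they form the log of a run that either has exactly $t$ steps, or is complete and has fewer.}
\smallskip

For $t=0$ both sides hold. Each side for $t+1$ implies the same side for $t$. So in the induction step we may assume that the rows before $t$ are legal and form the log of such a run $\pi$. Then
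\[
\f{can}_\tau(t,p)\text{ holds}\iff\pi\text{ can be continued by applying $\tau$ at cell $p$.}
\]
Indeed, if $\pi$ has exactly $t$ steps, then $\f{head}_q(t,\cdot)$ and $\f{sym}_a(t,\cdot)$, which consult only earlier rows, describe the configuration reached by $\pi$. If $\pi$ has fewer steps, then $t>0$, row $t-1$ is empty and $\pi$ is complete, so both sides are false.

If $\pi$ is complete, it follows that row $t$ is legal exactly when it is empty. Otherwise $\pi$ has $t$ steps, and all its possible next steps $(p,\tau)$ have the same $p$, namely the head position. Then row $t$ is legal exactly when it consists of one of these pairs. In both cases we obtain the claim for $t+1$.
\end{proof}

We now rewrite $\Phi_M$ so that it speaks about $\mfa$ instead of the tape. Assume $\mathtt 0,\mathtt 1\in\Sigma_I$.

\begin{lemma}\label{blocks}
For all integers $c,k\geq1$ there is a $\wESO[\Sr]$-sentence $\varphi$ such that $\ser{\varphi}(\mfa)=\ser{\Phi_M}\big(\mfw(\enc(\mfa),c|A|^k)\big)$ for all ordered $\mu$-structures $\mfa$.
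\end{lemma}

\begin{proof}
With $n=|A|$, the padded input is
\[
\underbrace{\sqcup^{n^k}\cdots\sqcup^{n^k}}_{c\text{ blocks}}\ \ \mathtt 0^n\ \ \mathtt 1\ \ \enc(S_1)\ \cdots\ \enc(S_h)\ \ \underbrace{\sqcup^{n^k}\cdots\sqcup^{n^k}}_{c\text{ blocks}}.
\]
It has $m=2c+h+2$ blocks, and block $i$ has length $n^{k_i}$ for some $k_i\geq0$ independent of $\mfa$. So we may identify $D$ with the lexicographically ordered set of pairs $(i,\bar x)$, where $1\le i\le m$ and $\bar x\in A^{k_i}$. Under this identification, relations $X_\tau\subseteq D^2$ correspond bijectively to families of relations $X_\tau^{ij}\subseteq A^{k_i+k_j}$, $1\le i,j\le m$.

Replace the quantifiers of $\Phi_M$ from the outside in, using fresh $k_i$-tuples $\bar x_i$ each time:
\begin{align*}
\textstyle\bigoplus X_\tau\quad&\rightsquigarrow\quad\textstyle\bigoplus X_\tau^{11}\,\bigoplus X_\tau^{12}\cdots\bigoplus X_\tau^{mm},\\
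\textstyle\bigotimes p.\psi(p)\quad&\rightsquigarrow\quad\textstyle\big(\bigotimes\bar x_1.\psi(1,\bar x_1)\big)\otimes\dots\otimes\big(\bigotimes\bar x_m.\psi(m,\bar x_m)\big),\\
\exists p.\beta(p)\quad&\rightsquigarrow\quad\big(\exists\bar x_1.\beta(1,\bar x_1)\big)\vee\dots\vee\big(\exists\bar x_m.\beta(m,\bar x_m)\big).
\end{align*}
Every atom now has fixed block numbers and can be expressed in $\mfa$:
\begin{itemize}
\item $X_\tau((i,\bar x),(j,\bar y))$ is $X_\tau^{ij}(\bar x,\bar y)$.
\item $(i,\bar x)<(j,\bar y)$ is true for $i<j$, false for $i>j$, and the first-order lexicographic comparison of $\bar x$ with $\bar y$ for $i=j$.
\item $V(i,\bar x)$ is $W(\bar x)$ if block $i$ encodes a weighted symbol $W$, and $\szero$ otherwise.
\item If block $i$ encodes a Boolean symbol $S$, then $L_a(i,\bar x)$ is $S(\bar x)$ for $a=\mathtt 1$, is $\neg S(\bar x)$ for $a=\mathtt 0$, and is false for other $a$. Every other block carries one tape symbol throughout, so there $L_a(i,\bar x)$ is a fixed truth value.
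\end{itemize}
These replacements preserve truth values, summands and the order of factors, and hence the value of the sentence. Finally, the block $\mathtt 1$ is the only one with $k_i=0$, and for it the variables $X_\tau^{ii}$ have arity $0$. Move their sums to the end of the second-order prefix and write each out as a sum of two formulas, with true and false substituted for the variable. The result is in $\wESO[\Sr]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fagin}]
Lemma~\ref{eval} gives (1). For (2), let $P=\|M\|$ with $M$ running in polynomial time. As $|\enc(\mfa)|$ is polynomial in $|A|\geq 1$, there are $c,k\geq1$ such that, for every $\mfa$, all runs on $\enc(\mfa)$ have at most $c|A|^k$ steps. By Lemma~\ref{words}, the sentence $\varphi$ of Lemma~\ref{blocks} satisfies $\ser{\varphi}(\mfa)=P(\enc(\mfa))$.

Now let $\Sr$ be commutative and idempotent. By commutativity, the value of a formula without $<$ does not depend on the order, so Lemma~\ref{eval} again gives (1). For (2), let $P$ be order-invariant and write the sentence just obtained as $\bigoplus\bar X.\psi$. Let $O$ be a new binary variable, let the Boolean formula $\f{lin}(O)$ say that $O$ is a strict linear order, and let $\psi_O$ be $\psi$ with $O$ in place of $<$. In
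\[
\textstyle\bigoplus O.\bigoplus\bar X.\big(\f{lin}(O)\otimes\psi_O\big)
\]
each of the $|A|!$ linear orders contributes $P(\enc(\mfa))$, by commutativity and invariance. Every other $O$ contributes $\szero$. By idempotence, the sum is $P(\enc(\mfa))$.
\end{proof}

\section{On $\bigoplus X$ and $\exists X$}

In~\cite{BDEKNP} the quantifier $\exists X$ applies to Boolean formulas only. Read literally, Definition~10 there thus adds to $\wESO[\Sr]$ the formulas $\bigoplus\bar X.\exists\bar Y.\beta$, with $\beta$ as in Definition~\ref{syntax}, where $\exists\bar Y.\beta$ has value $\sone$ or $\szero$ according to its truth. Call this logic $\wESO^{\exists}[\Sr]$. The proof of (1) in~\cite{BDEKNP} decides Boolean formulas in deterministic polynomial time, so it does not cover the added formulas. The next result shows what covering them requires. Recall that UP is the class of languages accepted by polynomial-time non-deterministic machines with at most one accepting path per input.

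\begin{proposition}\label{exists}
\leavevmode
\begin{enumerate}
\item[(a)] For idempotent $\Sr$, Theorem~\ref{fagin} holds with $\wESO^{\exists}[\Sr]$ in place of $\wESO[\Sr]$.
\item[(b)] The following are equivalent: Theorem~\ref{fagin} holds with $\wESO^{\exists}[\Sr]$ for all semirings; it does so for $\Sr=(\mathbb N,+,\cdot,0,1)$; $\mathrm{UP}=\mathrm{NP}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}. Theorem~\ref{fagin} does not depend on it.

\section{Conclusion}

Fagin's theorem for SRTMs follows from one evaluation procedure, the sentence~\eqref{phi}, and a rewriting of tape positions as tuples in blocks. Since Lemma~\ref{eval} allows $\bigoplus X$ anywhere in a formula, the proof also shows that on ordered structures every weighted sentence of Definition~\ref{syntax} is equivalent to one in $\wESO[\Sr]$.

\medskip\noindent
{\bf Outlook.}
Proposition~\ref{exists} treats the idempotent semirings and $\mathbb N$ individually. It would be interesting to know, for other semirings, which complexity-theoretic statement is equivalent to the admissibility of $\exists X$.

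\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Proposition~\ref{exists}]
Enlarging the logic preserves (2) of Definition~\ref{capture}, so only (1) is at issue.

(a) In an idempotent semiring every non-empty finite sum of copies of $\sone$ equals $\sone$. Hence $\exists\bar Y.\beta$ and $\bigoplus\bar Y.\beta$ have the same value.

(b) Suppose $\mathrm{UP}=\mathrm{NP}$. Given the Boolean part of a structure and an assignment, the truth of a fixed formula $\exists\bar Y.\beta$ is an NP question. It is therefore decided by a polynomial-time machine with at most one accepting path. Extend $\f{Eval}$ to simulate this machine, with one execution per path, paying $\sone$ on acceptance and $\szero$ on rejection. The weights of these executions add up to the value of $\exists\bar Y.\beta$. So the proof of Lemma~\ref{eval} goes through for every semiring, and in particular for $\mathbb N$.

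Now suppose that (1) holds for $\wESO^{\exists}[\mathbb N]$. Apply it to the sentence
\[
\exists Y_1\exists Y_2\exists Y_3.\Big(\big(\forall x.\bigvee_iY_i(x)\big)\wedge\forall x\forall y.\big(E(x,y)\to\bigwedge_i\neg(Y_i(x)\wedge Y_i(y))\big)\Big).
\]
We obtain a polynomial-time SRTM $M$ over $\mathbb N$ whose output on the encoding of a graph is $1$ if the graph is 3-colourable, and $0$ otherwise. These inputs contain no semiring values, so all cell values are $0$ and the weight of a step is determined by its transition. Let an ordinary non-deterministic machine check that its input encodes a graph, simulate a complete run of $M$, and accept if no step had weight $0$. Each accepting path contributes at least $1$ to the output of $M$, and each other path contributes $0$. So there is exactly one accepting path for a 3-colourable graph and none otherwise. Thus 3-colourability is in UP. It is NP-complete under polynomial-time many-one reductions~\cite{GJS}, and UP is closed under these, so $\mathrm{UP}=\mathrm{NP}$.
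\end{proof}

\end{document}
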